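# Depth and the Layerwise Scan: Two Hidden Layers Can Mix Exponentially Faster Than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Deep Boltzmann Machine is a bipartite system, so the layerwise Gibbs sampler treats it just as it treats a Restricted Boltzmann Machine (RBM). We ask whether depth can still affect mixing once the visible distribution is fixed, and we show that the effect can be exponential. We give an explicit distribution on $O(n)$ bits that polynomial-size machines with either one or two hidden layers represent to any accuracy. The deep machine mixes in polynomial time. Every RBM for the distribution is exponentially large or mixes exponentially slowly, even if its weights are unbounded and every probability may be wrong by a factor $e^{cn}$. The separation is unconditional, and there is no such separation between two hidden layers and any larger depth.

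## 1. Introduction

Restricted Boltzmann Machines (Smolensky, 1986) and Deep Boltzmann Machines, or DBMs (Salakhutdinov and Hinton, 2009), are trained and used through Gibbs sampling. A machine is therefore useful only if it both represents the intended distribution and mixes rapidly. The standard sampler is the *layerwise*, or *alternating*, scan, which resamples all even layers and then all odd layers.

Guo, Kara and Zhang (2018) showed that the relaxation time of this scan, in epochs, is at most that of random updates, in single steps. Their analysis covers deep machines by *folding*: the even layers form one side of a bipartite graph and the odd layers form the other. After folding, the sampler cannot tell a deep machine from a restricted one. The only trace of depth is that some units on the visible side are unobserved.

However, many machines share the same visible distribution, and their samplers may behave very differently. This raises a question: *if a distribution already has a small RBM, can a second hidden layer be necessary for the layerwise scan to mix rapidly?*

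### 1.1. Main results

We show that it can. Throughout, a machine approximates a distribution if it matches every probability up to a stated multiplicative factor.

**Theorem 1 (Main Theorem).** *There is an explicit distribution on $64n$ bits with the following properties. A polynomial-size RBM approximates it arbitrarily well. So does a polynomial-size DBM with two hidden layers whose layerwise scan mixes in polynomial time. But for some constant $c>0$, every RBM that approximates it within a factor $e^{cn}$ has more than $e^{cn}$ hidden units or needs at least $e^{cn}$ epochs to mix.*

The lower bound holds for arbitrary real weights, while both constructions use polynomially bounded ones. We have not optimized $c$, and the value that the proof gives is very small. Our contributions are organized as follows.

1. In Section 4 we define the distribution and prove the lower bound. The log-probability of an RBM extends to a convex function on $\mathbb R^N$. The scan can cross an edge of the cube only if this function is nearly affine along the edge. We show that subexponentially many hidden units cannot verify a checksum while remaining nearly affine along certain edges that the chain must use.
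2. In Section 5 we construct the two machines. The deep construction is general. For distributions with efficiently computable, polynomially bounded log-probabilities, it matches the single-site Gibbs sampler of the visible distribution up to a polynomial factor. No machine of any size beats that sampler.
3. Theorem 1 is tight in two senses. With $2^{O(n)}$ hidden units an RBM can mix rapidly (Corollary 9), so the size bound is optimal up to the constant $c$. Also, folding turns any DBM into one with two hidden layers and the same scan. Hence the step from one hidden layer to two is the only one at which a separation can occur.

## 2. Related Work

The closest question we know of is the hypothesis of Bengio et al. (2013) that Markov chains mix faster in deeper learned representations. They tested it experimentally on deep belief networks and auto-encoders, where the modelled distribution changes with the depth. We hold the visible distribution fixed and compare against all shallow machines.

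The closest theorems concern representation alone. Martens et al. (2013) showed that small RBMs can represent symmetric functions. They also showed that the inner product function requires exponentially many hidden units or exponentially large weights. Gao and Duan (2017), for quantum states, and Reinhart and De les Coves (2026) separate deep from shallow machines under complexity assumptions. In these separations the shallow machine cannot represent the target. In ours it can, and only mixing fails. Long and Servedio (2010) showed that sampling from RBMs is hard in the worst case. Their instances are hard for every algorithm, so they do not distinguish architectures.

Mixing bounds for given Boltzmann machines were obtained by Tosh (2016) and by Feng, Guo and Yang (2026). Comparisons and bounds for scan orders appear in He et al. (2016), Guo, Kara and Zhang (2018), Gaitonde and Mossel (2024), and Blanca and Rafid (2026). These works fix the joint distribution, including its hidden units.

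We borrow several ideas.

- Hidden units that recognize single patterns come from universal approximation theorems (Younes, 1996; Le Roux and Bengio, 2008). We tune them so that they also permit mixing.
- Our small RBM adapts the construction of Martens et al. (2013).
- Our deep machine uses reversible computation (Bennett, 1973) and a unary clock (Kitaev, Shen and Vyalyi, 2002).
- Testing sums of functions of linear forms by alternating sums is classical (see Pinkus, 2015). The new step in our lower bound is to control such an alternating sum by the transition probabilities of the sampler.

## 3. Preliminaries on Boltzmann Machines and Markov Chains

A DBM is a distribution $\pi\propto\exp(\text{quadratic polynomial})$ on $\{0,1\}$-valued units. The units are arranged in layers $0,1,\dots,L$, and only consecutive layers interact. The marginal on layer $0$ is the *visible distribution*. An RBM is the case $L=1$. Two positive distributions are *$\eta$-close* if $|\log(\nu'(x)/\nu(x))|\le\eta$ for every $x$.

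Write $X$ for the even layers and $Y$ for the odd layers. The layerwise scan is $P_{AS}=P_1P_2$, where $P_1=\mathbb E[\,\cdot\mid Y]$ and $P_2=\mathbb E[\,\cdot\mid X]$. Let $\rho$ be its operator norm on the mean-zero functions in $L_2(\pi)$. As in Guo, Kara and Zhang (2018), the relaxation time is $T_{rel}=1/(1-\rho)$. The mixing time $T_{mix}$ is the number of epochs needed to reach total variation distance $1/(2e)$ from the worst start.

Since $P_1$ and $P_2$ are orthogonal projections, $\rho^2$ is an eigenvalue of $P_{AS}$, and
$$1-\rho^2=\min_f\frac{\mathbb E\operatorname{Var}(f(X)\mid Y)}{\operatorname{Var}f(X)}\tag{1}$$
(see Liu, Wong and Kong, 1994). Moreover,
$$\tfrac12T_{rel}-1\le T_{mix}\le\big\lceil T_{rel}\log(4e^2/\pi_{\min})\big\rceil.\tag{2}$$
The upper bound is Theorem 3 of Guo, Kara and Zhang (2018), which rests on Fill (1991). The lower bound holds because an eigenvalue $\lambda\ne1$ forces distance at least $|\lambda|^t/2$ at time $t$ (Levin, Peres and Wilmer, 2009, Chapter 12).

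### 3.1. Dirichlet Forms and the Relaxation Time

Let $h(a,b)=ab/(a+b)$, with $h(0,0)=0$. This function is increasing and homogeneous. It lies between $\frac12\min(a,b)$ and $\min(a,b)$. For a distribution $\nu$ on $\{0,1\}^N$, define
$$\mathcal E_\nu(f)=\sum_{x\sim x'}h(\nu(x),\nu(x'))\,(f(x)-f(x'))^2=\sum_i\mathbb E_\nu\operatorname{Var}(f\mid x_{-i}),$$
where the first sum is over the edges of the cube. Let $\tau(\nu)$ be the least constant with $\operatorname{Var}_\nu f\le\tau(\nu)\mathcal E_\nu(f)$ for all $f$. It is the relaxation time, in sweeps, of the random-update Gibbs sampler run directly on $\nu$.

If $\nu$ is positive, then $\tau(\nu)\ge1$, as $f=x_1$ shows. If $\nu'$ is $\eta$-close to $\nu$, then $\tau(\nu')\le e^{2\eta}\tau(\nu)$. For a product distribution, the Efron–Stein inequality bounds $\tau$ by the largest $\tau$ of a factor.

For a machine with $X\in\{0,1\}^{N_1}$, define
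$$Q(x,x')=\sum_yh(\pi(x,y),\pi(x',y)),\qquad\mathcal Q(f)=\sum_{x\sim x'}Q(x,x')\,(f(x)-f(x'))^2.$$
The next two lemmas are standard. The last claim of Lemma 2 is a form of the collapsing principle of Liu (1994).

**Lemma 2.** *Let $\kappa=\max_f\operatorname{Var}f(X)/\mathcal Q(f)$. Then $\kappa\le T_{rel}(P_{AS})\le2N_1\kappa$. In particular, a machine with visible distribution $\nu$ has $T_{rel}(P_{AS})\ge\tau(\nu)$.*

*Proof.* We have $\mathcal Q(f)=\sum_i\mathbb E\operatorname{Var}(f\mid X_{-i},Y)$. Each term is at most $\mathbb E\operatorname{Var}(f\mid Y)$. Since the coordinates of $X$ are independent given $Y$, the Efron–Stein inequality shows that the sum is at least $\mathbb E\operatorname{Var}(f\mid Y)$. By (1), $\kappa\le(1-\rho^2)^{-1}\le N_1\kappa$, which gives the first claim.

If $f$ depends only on the visible units, the terms with $i$ hidden vanish. The other terms can only increase when we drop the conditioning on hidden units. Hence $\mathcal Q(f)\le\mathcal E_\nu(f)$. ∎

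**Lemma 3.** *Let $\nu_A$ denote $\nu$ conditioned on a set $A$. Suppose that each $x$ in the support of $\nu$ is assigned a simple path of length at most $L$ to a point $\bar x\in A$. Suppose also that, for every $v$, the points whose paths visit $v$ have total mass at most $K\nu(v)$. Then $\tau(\nu)\le4KL+2K\tau(\nu_A)$.*

*Proof.* With $\mu=\mathbb E_{\nu_A}f$,
$$\operatorname{Var}_\nu f\le2\sum_x\nu(x)(f(x)-f(\bar x))^2+2\sum_x\nu(x)(f(\bar x)-\mu)^2.$$
The mass routed through an edge $vv'$ is at most $2Kh(\nu(v),\nu(v'))$. By Cauchy–Schwarz, the first sum is at most $2KL\,\mathcal E_\nu(f)$. The second is at most $K\nu(A)\operatorname{Var}_{\nu_A}f\le K\tau(\nu_A)\mathcal E_\nu(f)$. ∎

One case will occur twice. Suppose that every step of every path in $\{0,1\}^N$ multiplies the probability by at least $N/\delta$, where $\delta<1$. At most $N^t$ points reach $v$ in exactly $t$ steps, so we may take
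$$K=1/(1-\delta).\tag{3}$$

## 4. The Lower Bound

Let $q=32$. We use $N=2qn$ bits $x_{s,a,t}$, indexed by a *cell* $s\in[n]$, a *letter* $a\in\mathbb Z_q=\{0,\dots,q-1\}$ and a *track* $t\in\{1,2\}$. A word $z\in\mathbb Z_q^n$ is written on both tracks: its encoding $x(z)$ has $x_{s,a,t}=1$ exactly when $a=z_s$. The word is *valid* if $\sum_sz_s\not\equiv0\pmod q$.

For any $x$, let $|x|$ be its number of ones and $k_s(x)$ the number of ones in cell $s$. A cell is *proper* if all its ones belong to the same letter. Put
$$L_t(x)=\sum_{s,a}x_{s,a,t},\qquad A_t(x)=\sum_{s,a}a\,x_{s,a,t}.$$
We say that $x$ *passes* if $|x|\ge2n-1$ and some track $t$ has $L_t(x)=n$ and $A_t(x)\not\equiv0\pmod q$.

**Definition 4.** The *checksum distribution* is $\nu_n(x)\propto n^{|x|}e^{-nU(x)}$, where
$$U(x)=3\sum_{s\text{ improper}}k_s(x)+\min\{k_1(x),2\}\cdot\mathbb 1[x\text{ does not pass}].$$

The set $Z=\{x:U(x)=0\}$ has three parts:

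- the set $Z_0$ of states in which all cells are proper and cell $1$ is empty;
- the encodings $x(z)$ of valid words;
- these encodings with a single one erased.

Informally, emptying cell $1$ allows the word to be edited freely. Otherwise the checksum is enforced and one erasure is tolerated.

A *leaf* is a state obtained from the encoding $x(z)$ of a valid word by erasing a one outside cell $1$. We call $x(z)$ its *parent*. **The parent is the only neighbour of a leaf in $Z$.** Indeed, adding any other bit makes a cell improper. Erasing another bit gives $|x|=2n-2$ with cell $1$ nonempty.

Here is the formal version of the main theorem.

**Theorem 1.** *There is a constant $c>0$ such that the following hold for all sufficiently large $n$ and all $\varepsilon\in(0,1)$.*

1. *Some RBM with $O(n^4)$ hidden units has visible distribution $\varepsilon$-close to $\nu_n$.*
2. *Some DBM with two hidden layers and $n^{O(1)}$ units has visible distribution $\varepsilon$-close to $\nu_n$ and satisfies $T_{rel}(P_{AS})\le n^{O(1)}$ and $T_{mix}(P_{AS})\le n^{O(1)}\log(2/\varepsilon)$.*
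3. *If an RBM has at most $e^{cn}$ hidden units and its visible distribution is $cn$-close to $\nu_n$, then $T_{rel}(P_{AS})\ge e^{cn}$ and $T_{mix}(P_{AS})\ge e^{cn}$.*

*The weights and biases in Items 1 and 2 have absolute value at most $n^{O(1)}\log(2/\varepsilon)$.*

We prove Item 3 here and the other two in Section 5. We first check that $\nu_n$ itself has no bottleneck.

**Lemma 5.** *We have $\tau(\nu_n)=O(n^4)$, and $\nu_n(x(z))=\Theta(q^{-n})$ for every valid $z$.*

*Proof.* Write $\nu=\nu_n$. Under $\nu_{Z_0}$, cells $2,\dots,n$ are independent. Each has $1+3q$ states with weights in $\{1,n,n^2\}$. Routing these states to the empty cell, Lemma 3 gives $\tau=O(n^2)$ for one cell. Hence $\tau(\nu_{Z_0})=O(n^2)$.

Route each state of $Z\setminus Z_0$ to $Z_0$ as follows: move to the parent if the state is a leaf, and then empty cell $1$. These paths have length at most $3$. An encoding together with its $2n$ erasures has mass $3\nu(x(z))$, so $K\le1+3qn^2$. Lemma 3 gives $\tau(\nu_Z)=O(n^4)$.

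Next, every $x\notin Z$ has a one whose erasure lowers $U$ by at least $1$.

- If some cell is improper, erase a one there. The first term of $U$ drops by at least $3$, and the second rises by at most $2$.
- Otherwise $x$ does not pass and $k_1(x)\in\{1,2\}$. Erase a one in cell $1$. If the result passed, then $x$ would have $2n$ ones and would pass by the untouched track. So the result does not pass, and $U$ drops by $1$.

Each such step multiplies the probability by at least $e^n/n\ge2N$, and at most $N$ steps lead to $Z$. Lemma 3 and (3) give $\tau(\nu)=O(n^4)$. The same routing shows that $\nu(Z)\ge1/2$.

Finally, the unnormalized weight of $Z$ is
$$(1+2qn+qn^2)^{n-1}+3(q-1)q^{n-1}n^{2n}=\Theta(q^nn^{2n}),$$
and that of $x(z)$ is $n^{2n}$. ∎

Now consider an RBM with $m$ hidden units. We can write $\pi(x,y)=\exp\big(\ell_0(x)+\sum_jy_j\ell_j(x)\big)$ with affine functions $\ell_j$. Its visible distribution is $\nu'=e^F$, where
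$$F(x)=\ell_0(x)+\sum_{j=1}^m\psi(\ell_j(x)),\qquad\psi(u)=\log(1+e^u).$$
This formula defines $F$ on all of $\mathbb R^N$. Define
$$J(a,b)=\frac{\psi(a)+\psi(b)}2-\psi\Big(\frac{a+b}2\Big)\ge0,\qquad D(x,x')=\sum_{j=1}^mJ(\ell_j(x),\ell_j(x')).$$
Since $h(a,b)\le\sqrt{ab}$,
$$Q(x,x')\le\sum_y\sqrt{\pi(x,y)\pi(x',y)}=e^{F((x+x')/2)}=\sqrt{\nu'(x)\nu'(x')}\;e^{-D(x,x')}.\tag{4}$$
So it suffices to find a leaf such that $D$ is large on the edge to its parent. The next lemma lets us move convexity from one interval onto others.

**Lemma 6.** *Let $r\ge1$, and let $u_0,\dots,u_r,w$ be real numbers with $|u_i-u_{i-1}|\le|w|/2$ for all $i$. Then*
$$J(u_0,u_r)\le r\sum_{i=0}^rJ(u_i,u_i+w).$$

*Proof.* Let $\theta_{a,b}(u)$ be the distance from $u$ to the complement of the interval with endpoints $a$ and $b$. Then $J(a,b)=\frac12\int\theta_{a,b}(u)\psi''(u)\,du$. As $\psi''\ge0$, it suffices to prove that $\theta_{u_0,u_r}\le r\max_i\theta_{u_i,u_i+w}$ pointwise.

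This is trivial if $u_0=u_r$. Otherwise, by reflecting the line and reversing the sequence if necessary, we may assume $w>0$ and $u_0<u_r$. Let $u\in(u_0,u_r)$.

If $u-u_0\le w/2$, then $\theta_{u_0,u_0+w}(u)=u-u_0\ge\theta_{u_0,u_r}(u)$.

Otherwise, take the last $i$ with $u_i\le u-w/4$. Then $i<r$, and so $u_i>u-3w/4$. Hence $\theta_{u_i,u_i+w}(u)\ge w/4$, whereas $\theta_{u_0,u_r}(u)\le(u_r-u_0)/2\le rw/4$. ∎

**Proposition 7.** *There are constants $c_0,c_1\in(0,1)$ such that the following holds for large $n$. Suppose that $m\le e^{c_1n}$, and that $F(x(z))-F(x(z'))\ge M>0$ for all valid $z$ and invalid $z'$. Then some leaf $v$ with parent $x$ has $D(x,v)\ge c_0M$.*

*Proof.* We build a random cube of words on which validity alternates. We then bound the contribution of each hidden unit to the alternating average of $F$ over this cube.

*Step 1: the cube.* Let $b=q^2/2$ and $k=\lfloor(n-1)/b\rfloor$. Fix $k$ disjoint *blocks* of $b$ cells each, none containing cell $1$. For each block $B$, independently choose a uniform pair $(\alpha_B,\beta_B)$ of words in $\mathbb Z_q^B$ whose letter sums differ by $q/2$ modulo $q$. Choose the letters outside the blocks so that the word using every $\alpha_B$ has sum $q/2$.

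For a set $I$ of blocks, let $z^I$ be the word that uses $\beta_B$ for $B\in I$ and $\alpha_B$ for $B\notin I$. It is valid exactly when $|I|$ is even. Write $x^I=x(z^I)$ and
$$\operatorname{Alt}(G)=\operatorname*{avg}_{|I|\text{ even}}G(x^I)-\operatorname*{avg}_{|I|\text{ odd}}G(x^I).$$
The vector $x^I$ is an affine function of the indicator of $I$, and $k\ge2$. So $\operatorname{Alt}(\ell_0)=0$, and
$$M\le\operatorname{Alt}(F)=\sum_{j=1}^m\operatorname{Alt}(\psi\circ\ell_j).\tag{5}$$

*Step 2: good triples of blocks.* Fix a hidden unit $j$, with weights $w_{s,a,t}$. Let $W_s(a)=w_{s,a,1}+w_{s,a,2}$, and let $R_B$ be the largest $|w_{s,a,t}|$ with $s\in B$. Call the block $B$

- *fine* if $|W_s(\alpha_B(s))-W_s(\beta_B(s))|\le R_B/4$ for every $s\in B$;
- *heavy* if $\alpha_B(s)=\beta_B(s)=a$ for some $s\in B$, $a$ and $t$ with $|w_{s,a,t}|=R_B$.

We claim that each event has probability at least $p=q^{-2b}$. It suffices to exhibit one pair of each kind.

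For a heavy pair, put the maximizing letter in both words, and use another cell to adjust the difference of the sums.

For a fine pair, note that the $q$ numbers $W_s(a)$ lie in $[-2R_B,2R_B]$. So each cell $s\in B$ has two letters $a_s\ne a_s'$ with $|W_s(a_s)-W_s(a'_s)|\le4R_B/31\le R_B/4$. Some difference $d=a_s'-a_s\ne0$ occurs in at least $q/2$ cells of $B$. Since $q$ is a power of two, $id\equiv q/2$ for some $1\le i\le q/2$. Use $a_s$ and $a'_s$ in $i$ of these cells, and let the two words agree elsewhere. This proves the claim.

Sort the blocks by $R_B$, an order that does not depend on the random choices. By the Chernoff bound, with probability $1-2e^{-\Omega(k)}$ the lower half contains at least $pk/4$ fine blocks and the upper half contains at least $pk/4$ heavy blocks. If $c_1$ is small enough, a union bound gives a choice of pairs for which this holds for all $m$ units. Fix such a choice.

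Call $(B,B',B'')$ *good for $j$* if $B\ne B'$ are fine blocks in the lower half and $B''$ is a heavy block in the upper half. For large $k$, every unit has at least $\gamma k^3$ good triples, where $\gamma=p^3/128$.

*Step 3: one hidden unit.* For distinct blocks $B,B'$, put $I'=I\triangle\{B,B'\}$. The pairs $x^I,x^{I'}$ and $x^{I\triangle\{B\}},x^{I\triangle\{B'\}}$ have the same midpoint. Applying the convexity of $\psi$ to the second pair gives
$$\operatorname{Alt}(\psi\circ\ell_j)\le\operatorname*{avg}_{|I|\text{ even}}J\big(\ell_j(x^I),\ell_j(x^{I'})\big).\tag{6}$$

For even $|I|$, walk from $z^I$ to $z^{I'}$ by changing the differing letters from left to right. Let $\Gamma(I,B,B')$ be the sequence of valid words on this walk. It does not depend on $j$, contains both endpoints, and has at most $2b+1$ terms. Every step of the walk changes the sum, so no two consecutive words are invalid. Thus consecutive terms of $\Gamma(I,B,B')$ differ in at most two letters.

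Let $(B,B',B'')$ be good for $j$. Since $B$ and $B'$ are fine and $R_B,R_{B'}\le R_{B''}$, the value of $\ell_j$ changes by at most $R_{B''}/2$ between consecutive terms. Since $B''$ is heavy, the encodings of all these terms share a one in $B''$ whose weight is $\pm R_{B''}$. Lemma 6 now gives
$$J\big(\ell_j(x^I),\ell_j(x^{I'})\big)\le2b\sum_{z\in\Gamma(I,B,B')}\ \sum_vJ\big(\ell_j(x(z)),\ell_j(v)\big),\tag{7}$$
where $v$ ranges over the $2b$ leaves obtained from $x(z)$ by erasing a one in $B''$.

*Step 4: all hidden units.* Let $\mathcal L$ be the list, with repetitions, of the pairs $(x(z),v)$ in (7), taken over all even $|I|$ and all triples of distinct blocks. It does not depend on $j$, and it has at most $2^{k-1}k^3(2b+1)2b$ entries. Combine (6) with (7) and sum over the triples that are good for $j$. As $J\ge0$, we get
$$\gamma k^3\operatorname{Alt}(\psi\circ\ell_j)\le\frac{2b}{2^{k-1}}\sum_{(x,v)\in\mathcal L}J(\ell_j(x),\ell_j(v)).$$
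Summing over $j$ and using (5),
$$\gamma M\le4b^2(2b+1)\max_{(x,v)\in\mathcal L}D(x,v).$$
So we may take $c_0=\gamma/(4b^2(2b+1))$. ∎

*Proof of Item 3 of Theorem 1.* Let $c=\min\{c_1,c_0/5\}$ and $\eta=cn$. Encodings of valid words have $U=0$, and encodings of invalid words have $U=2$. Since $2n-2\eta\ge n$, Proposition 7 applies with $M=n$. Let $v$ and $x$ be the leaf and parent that it provides.

We have $\nu_n(x)=n\,\nu_n(v)$, so (4) gives
$$Q(v,x)\le\sqrt n\,e^{\eta-c_0n}\nu_n(v).$$
Every other neighbour $v'$ of $v$ has $U(v')\ge1$, so
$$Q(v,v')\le\nu'(v')\le n\,e^{\eta-n}\nu_n(v).$$
Let $f$ be the indicator of $v$. Then $\mathcal Q(f)\le Nn\,e^{\eta-c_0n}\nu_n(v)$, while
$$\operatorname{Var}_{\nu'}f=\nu'(v)(1-\nu'(v))\ge\tfrac12e^{-2\eta}\nu_n(v).$$
By Lemma 2,
$$T_{rel}(P_{AS})\ge\frac{e^{c_0n-3\eta}}{128n^2}\ge\frac{e^{2cn}}{128n^2}.$$
Together with (2), this proves both bounds for large $n$. ∎

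**Remark.** Random updates do not help. By Theorem 1 of Guo, Kara and Zhang (2018), the random-update sampler on the same RBM has relaxation time at least $T_{rel}(P_{AS})$. Richer hidden units do not help either, since we used only that $\psi$ is smooth and convex. Each $y_j$ may take values in any finite set of reals, with any prior.

**Remark.** The slow leaves are not exponentially rare. In Proposition 7, use only $k=O(\log2m)$ blocks, and choose the letters outside them uniformly subject to the condition on the sum. Step 2 then succeeds with probability at least $1/2$. Each $z^I$ with $|I|$ even is uniform among the $q^{n-1}$ words of sum $q/2$, and the parent that we find is within $2b$ letters of one of these words. By a union bound, at least $2^{-k}(nq)^{-2b}q^{n-1}$ words are parents of leaves with $D\ge c_0M$. By Lemma 5, these leaves have total $\nu_n$-mass at least $(mn)^{-O(1)}$.

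## 5. Constructing the Machines

### 5.1. Markov Random Fields

We first replace the factors of a Markov random field by hidden units. The point of the next lemma is that the slowdown does not depend on the strength of the factors.

**Lemma 8.** *Let $\omega(\sigma)\propto\exp\sum_t\varphi_t(\sigma)$ on $\{0,1\}^{N_1}$, where $\varphi_t$ depends on $r_t\ge1$ bits and each bit occurs in at most $\Delta$ factors. Let $r=\max_tr_t$ and $m=\sum_t2^{r_t}$. For every $\varepsilon\in(0,1)$ there is an RBM with $m$ hidden units whose visible distribution is $\varepsilon$-close to $\omega$ and which satisfies*
$$T_{rel}(P_{AS})\le2e^{2\varepsilon}N_1(3r)^\Delta\,\tau(\omega).$$
*Its weights and biases are $O\big(r(\max_t\|\varphi_t\|_\infty+\log(m/\varepsilon))\big)$.*

*Proof.* Add constants to the factors so that $\varphi_t\ge\Lambda:=\log(20m^2/\varepsilon)$. For each factor $t$ and each assignment $a$ to its bits, create a hidden unit with input
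$$\ell_{t,a}(\sigma)=\varphi_t(a)\,\big(1-\operatorname{dist}(\sigma,a)\big)-\log r.$$
Here $\operatorname{dist}$ is the Hamming distance on the bits of the factor, which is affine in $\sigma$.

Consider the contributions of the units of factor $t$ to $F(\sigma)$.

- The unit at distance $0$ contributes $\varphi_t(\sigma)-\log r$, with an error in $[0,re^{-\Lambda}]$.
- The $r_t$ units at distance $1$ contribute the constant $r_t\log(1+1/r)$.
- Each other unit contributes at most $e^{-\Lambda}$.

The total error is at most $m^2e^{-\Lambda}$, so the visible distribution $\omega'$ is $\varepsilon$-close to $\omega$.

Let $\sigma$ and $\sigma'$ differ in one bit. The units of a factor that does not contain this bit have the same conditional law under $\sigma$ and $\sigma'$. For a factor that contains it, consider the configuration in which exactly the two units matching $\sigma$ and $\sigma'$ are on. Under both conditional laws, its probability is at least
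$$\frac1{r+1}\Big(\frac r{r+1}\Big)^{r-1}\big(1-2me^{-\Lambda}\big)\ge\frac1{3r}.$$
Hence $\sum_y\min\{\pi(y\mid\sigma),\pi(y\mid\sigma')\}\ge(3r)^{-\Delta}$. Since $h$ is increasing and homogeneous,
$$Q(\sigma,\sigma')\ge(3r)^{-\Delta}h(\omega'(\sigma),\omega'(\sigma')).$$
The claim now follows from Lemma 2. ∎

Taking a single factor on all the bits shows that Item 3 needs an exponential bound on the size.

**Corollary 9.** *For every positive distribution $\nu$ on $\{0,1\}^N$ and every $\varepsilon\in(0,1)$, some RBM with $2^N$ hidden units has visible distribution $\varepsilon$-close to $\nu$ and $T_{rel}(P_{AS})=O(N^2\tau(\nu))$.*

### 5.2. One Hidden Layer

*Proof of Item 1 of Theorem 1.* Encode the five linear forms $k_1,L_1,L_2,A_1,A_2$ in mixed radix as one linear form $\xi(x)$. It takes values in $\{0,\dots,K\}$ with $K=O(n^4)$. Up to a constant, $\log\nu_n$ is a sum of functions of single cells and a term $\varphi(\xi(x))$ with $|\varphi|\le2n$.

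Let $\Lambda=8n+\log(4K/\varepsilon)$. The second differences $\kappa_1,\dots,\kappa_{K-1}$ of $\varphi(u)+\Lambda u^2$ lie in $[\Lambda,3\Lambda]$. Put $\kappa_0=\kappa_K=\Lambda$. For $u\in\{0,\dots,K\}$,
$$\varphi(u)+\Lambda u^2=\text{affine}(u)+\sum_{i=0}^K\kappa_i(u-i)_+.$$
Hidden units with inputs $\kappa_i(\xi(x)-i)$, for $0\le i\le K$, contribute the last sum plus the constant $\log2$, with an error in $[0,Ke^{-\Lambda}]$.

What remains is an affine function, the functions of single cells, and $-\Lambda\xi(x)^2$. This is a sum of $O(n^2)$ factors on at most $64$ bits each. We represent it by Lemma 8 with accuracy $\varepsilon/2$. ∎

### 5.3. Two Hidden Layers

A second hidden layer gives the sampler a workspace. It can prepare the flip of a visible bit over many steps, each of which changes only a few factors.

**Theorem 10.** *Let $\nu(x)\propto\exp\Phi(C(x))$ on $\{0,1\}^N$. Here $C$ is a Boolean circuit of fan-in two and depth $d$, with $S\ge N$ gates, $r$ of which are outputs, and $\Phi:\{0,1\}^r\to[0,H]$ is arbitrary. For every $\varepsilon\in(0,1)$ there is a DBM with two hidden layers and $O(NS+N4^r)$ units whose visible distribution is $\varepsilon$-close to $\nu$ and which satisfies*
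$$T_{rel}(P_{AS})\le S^{O(1)}\,\tau(\nu).$$
*Its weights and biases have absolute value at most $2^dS^{O(1)}(H+\log(2/\varepsilon))$.*

By Lemma 2, any machine with this accuracy has $T_{rel}(P_{AS})\ge e^{-2\varepsilon}\tau(\nu)$. So the bound is optimal up to the polynomial factor.

*Proof.* We build a Markov random field $\omega$ on $x$ and auxiliary bits, with every bit in at most four factors, and then apply Lemma 8.

*The gates.* For $i\in[N]$, let $C_i$ consist of two copies of $C$, with $x_i$ replaced by $0$ in one copy and by $1$ in the other. Thus $C_i$ does not read $x_i$. Insert binary trees of copy gates so that each gate feeds at most two gates. Let $x_i$ feed only the roots of two further trees of copy gates. The tree $T_i^-$ supplies $x_i$ to $C_1,\dots,C_{i-1}$, and the tree $T_i^+$ supplies it to $C_{i+1},\dots,C_N$. There are $O(NS)$ gates in total, and each gets one auxiliary bit.

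*The schedule.* At each time, every gate is *off* (its bit must be $0$), *on* (its bit must be the correct function of its inputs) or *free*. Exactly one of the circuits $C_i$ is *in charge*.

At time $0$, the circuit $C_1$ is on and in charge, all trees $T_i^-$ are on, and all other gates are off. For $i=1,\dots,N$ in turn:

1. switch off $T_i^-$, and call the resulting time $t_i$;
2. switch on $T_i^+$;
3. if $i<N$, switch on $C_{i+1}$, put it in charge, and switch off $C_i$.

Gates are switched one at a time. They are switched on in topological order and off in reverse topological order. Switching a gate takes two ticks, and the gate is free between them. A change of charge takes one tick.

Three properties follow directly from the schedule. The gates feeding a gate that is on are also on. The circuit in charge is on. At time $t_i$, both $T_i^-$ and $T_i^+$ are off and no gate is free.

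*The field.* Store the time in unary, with one clock bit $u_t$ per tick. Let $N_1=O(NS)$ be the total number of bits, including $x$. Each auxiliary bit $v$ has one *constraint*.

- For a clock bit $u_t$, the constraint is $u_t\le u_{t-1}$, where $u_0=1$.
- For a gate, the constraint is the requirement given by its status. The status is read from the clock bits of the at most four ticks at which it changes. If these bits are not monotone, the gate counts as off.

We say that $v$ *reads* the other bits in its constraint. This relation is acyclic, and flipping $v$ repairs its constraint whenever the constraint is violated. Define
$$\lambda_v=\Lambda+\sum_{w\text{ reads }v}\lambda_w,\qquad\Lambda=2H+\log(4N_1/\varepsilon).$$

For each $i$, define a factor $\Phi_i$ as follows. If $C_i$ is in charge, which is read from at most two clock bits, then $\Phi_i$ is $\Phi$ applied to the output bits of the copy in $C_i$ selected by $x_i$. Otherwise $\Phi_i=0$. Set
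$$\omega\propto\exp\Big(\sum_i\Phi_i-\sum_v\lambda_v\,\mathbb 1[\text{the constraint of }v\text{ is violated}]\Big).$$
Every bit lies in at most four factors. A constraint involves at most $7$ bits, and $\Phi_i$ involves at most $2r+3$.

*Legal states.* Let $A$ be the set of states that satisfy all constraints, and let $A_x\subseteq A$ consist of those with visible part $x$. A state of $A_x$ is determined by the time and by the value of the free gate, if there is one. Its weight is $e^{\Phi(C(x))}$. Hence $K=|A_x|=O(NS)$ does not depend on $x$, and $\omega_A$ gives mass $\nu(x)/K$ to each state of $A_x$.

Each $A_x$ is connected by single flips: before a tick that ends a gate's freedom, set that gate to its required value. Moreover, flipping $x_i$ at time $t_i$ preserves legality.

Given $f$ on $A$, let $g(x)$ be its value at the time-$0$ state of $A_x$. Let $V(x)$ be the sum of the squared differences of $f$ over the edges inside $A_x$. Any two values of $f$ on $A_x$ differ by at most $\sqrt{KV(x)}$, and $\sum_x\nu(x)V(x)\le2K\,\mathcal E_{\omega_A}(f)$. Therefore
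$$\operatorname{Var}_{\omega_A}f\le2\tau(\nu)\,\mathcal E_\nu(g)+4K^2\mathcal E_{\omega_A}(f).$$
If $x$ and $x'$ differ in bit $i$, split $g(x)-g(x')$ into three parts: a difference inside $A_x$, the flip of $x_i$ at time $t_i$, and a difference inside $A_{x'}$. This gives
$$\mathcal E_\nu(g)\le3KN\sum_x\nu(x)V(x)+3K\,\mathcal E_{\omega_A}(f)\le(6NK^2+3K)\,\mathcal E_{\omega_A}(f).$$
Since $\tau(\nu)\ge1$, we conclude that $\tau(\omega_A)=O(NK^2\tau(\nu))$.

*Illegal states.* Order the auxiliary bits so that each comes after those it reads. From an illegal state, repeatedly flip the first bit whose constraint is violated. Such a flip can break only the constraints of bits that read it. So the process reaches $A$ within $N_1$ steps, and it does not change $x$.

An auxiliary bit lies in at most two factors $\Phi_i$. Each step therefore multiplies $\omega$ by at least $e^{\Lambda-2H}=4N_1/\varepsilon$. By Lemma 3 and (3), $\tau(\omega)=O(NK^2\tau(\nu))$. Also by (3), the states with visible part $x$ have total mass between $\omega(A_x)$ and $\omega(A_x)/(1-\varepsilon/4)$. Hence the marginal of $\omega$ on $x$ is $\varepsilon/2$-close to $\nu$.

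*The machine.* Apply Lemma 8 to $\omega$ with $\Delta=4$ and accuracy $\varepsilon/2$, and unfold the result. Layer $0$ is $x$, layer $1$ consists of the hidden units from Lemma 8, and layer $2$ consists of the gate and clock bits. The bounds on the size and on the relaxation time follow.

Finally, $\lambda_v/\Lambda$ is the number of sequences that start at $v$ and in which each bit reads the previous one. Such a sequence runs along the clock and then through gates, and at most $2^d$ of them join two given gates. So $\lambda_v=O(N_1^22^d\Lambda)$, which gives the bound on the weights. ∎

*Proof of Item 2 of Theorem 1.* The numbers $|x|$ and $U(x)$ have $O(\log n)$ bits. They are computed by a circuit of polynomial size and depth $O(\log n)$, because iterated addition has such circuits. Apply Theorem 10 with $\Phi=|x|\log n-nU(x)+\text{const}$ and $H=O(n^2)$. By Lemma 5, $T_{rel}(P_{AS})\le n^{O(1)}$. The bounds on the size and the weights give $\log(1/\pi_{\min})\le n^{O(1)}\log(2/\varepsilon)$, so (2) bounds the mixing time. ∎

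**Remark.** Suppose that an unnormalized log-probability takes values in $[0,H]$ and can be computed to accuracy $\varepsilon$ by a small circuit. After rounding, Theorem 10 applies with $r=O(\log(2+H/\varepsilon))$. For inverse-polynomial $\varepsilon$, this covers polynomial-size RBMs and Ising models on arbitrary graphs, provided that their weights are polynomially bounded.

## 6. Concluding Remarks

We have shown that a second hidden layer can be necessary for rapid mixing even when one hidden layer suffices for representation. The obstruction is that all the memory of an RBM between epochs lies in a single layer. Each flip must then be accommodated at once by hidden units that see one linear form apiece.

Our lower bound needs pointwise control of the probabilities, although an exponentially large factor is allowed. It does not cover constant total variation error, because an RBM could then give the leaves new neighbours of small but non-negligible mass. Whether an exponential separation holds in that regime is open. It would also be interesting to know whether the separating distribution can be an Ising model.
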